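# Overconfidence of maximum likelihood Bayesian cubature for generic smooth integrands: Matérn priors on grids in dimension three and higher

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article asks whether the credible interval that a fitted Gaussian process reports for the integral of a smooth deterministic function contains the integral. We consider Matérn priors of any fixed smoothness $\nu\ge 1/2$, with magnitude and scale fitted by maximum likelihood to $N$ noiseless evaluations on an equispaced grid in the unit cube of dimension $d\ge2$. We find the leading terms of the integration error and the posterior standard deviation. For an open and dense set of smooth integrands, which contains polynomials, their ratio is asymptotic to a non-zero multiple of $N^{1/2-1/d}$. If $d\ge 3$, the credible interval of any fixed level therefore misses the integral on every sufficiently fine grid. For arbitrary space-filling designs and a bounded scale parameter, we prove the same failure for all but a vanishing proportion of the concentric cubes that exceed the design cube by less than one fill distance.

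***Index Terms*—** Gaussian process regression, Bayesian cubature, maximum likelihood estimation, uncertainty quantification, Wiener–Hopf factorisation

## 1. INTRODUCTION

Bayesian cubature models a deterministic integrand as a Gaussian process and reports the posterior standard deviation of the integral as an error estimate [3, 13]. The kernel parameters are normally fitted by maximum likelihood. The error estimate is trustworthy only if the *standard score*, the true error divided by the fitted standard deviation, stays bounded.

Karvonen, Tronarp and Särkkä [11] proved that the fitted variance of an Ornstein–Uhlenbeck prior tends to zero when a smooth function is observed at equispaced points. They left open what this collapse does to uncertainty quantification, and what happens for general Matérn priors. For a fixed scale parameter, Karvonen et al. [12] showed that the standard score of a function in the reproducing kernel Hilbert space is $O(N^{1/2})$, and that it tends to zero for certain much smoother functions. The latter result rests on superconvergence, which requires boundary conditions as well as smoothness [16, 10]. Wang [19] showed that pointwise intervals are not reliable over the whole Hilbert space. Further results concern Brownian motion on an interval [14], random data-generating functions [8], and scale estimation at fixed $N$ [9]. This work suggests that a prior rougher than the integrand is a safe choice, but it does not determine the standard score of an ordinary smooth integrand in several variables.

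We show that the choice is not safe. Let $d\ge2$, $\nu\ge1/2$ and $s=\nu+d/2$. Let $f\in H^{s+1}([0,1]^d)$ be other than a polynomial of degree at most $\nu$. Theorem 3.11 states that, on the grid of spacing $h$ and with both parameters fitted without constraints,

$$\text{error}=\big(cB_0(f)+o(1)\big)h^{s+1},\qquad \text{standard deviation}\sim C(f)\,h^{s+d/2}.$$

Here $c<0$, $C(f)>0$, and $B_0$ is a non-zero bounded linear functional. For $d\ge3$ the standard score thus diverges whenever $B_0(f)\neq0$. Its exponent, $1/2-1/d$, approaches the worst-case exponent of [12] as $d$ grows, even for polynomial integrands. Theorem 3.12 gives a weaker conclusion for arbitrary designs.

The cause is a boundary layer. Johnson [6, 7] determined the order of the absolute error in this layer for surface splines on smooth domains. We need the *signed* integral of the error, with a proof that it does not cancel. We also need to allow fractional $s$, a domain with edges, and a kernel that degenerates to its flat limit [18]. The proofs adapt Savaré's variational difference quotients [15], Schaback's doubling argument [16], cardinal interpolation [4], and half-space factorisation as used in semi-cardinal interpolation [2] and for fractional boundary problems [5]. Univariate semi-cardinal quadrature was studied in [17].

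## 2. SETTING

Throughout, $d\ge2$, $\nu\ge1/2$, $s=\nu+d/2$, $\Omega=[0,1]^d$ and $\Omega_r=[-r,1+r]^d$. The function $f\in H^{s+1}(\Omega)$ is evaluated exactly on a set $X\subset\Omega$ of $N$ points. Our main design is the grid

$$X_n=\Omega\cap h\mathbb Z^d,\qquad h=1/n,\qquad N=(n+1)^d.$$

For other designs, $h=\sup_{x\in\Omega}\operatorname{dist}(x,X)$ is the fill distance. We fix an extension $F\in H^{s+1}(\mathbb R^d)$ of $f$ supported in $\Omega_1$.

### 2.1. A Matérn model

Let $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}\,dx$. The prior has mean zero and covariance $\sigma^2K_\lambda(x-y)$, where

$$\hat K_\lambda(\xi)=(\lambda^2+|\xi|^2)^{-s}.$$

This is the Matérn family with *magnitude* $\sigma>0$ and *scale* $\lambda>0$. The normalisation does not affect the fitted model. For $\nu=1/2$, $K_\lambda$ is a multiple of the Ornstein–Uhlenbeck kernel $\lambda^{-1}e^{-\lambda|x|}$. The reproducing kernel Hilbert space is $H^s=H^s(\mathbb R^d)$ with the norm

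$$\|u\|_\lambda^2=(2\pi)^{-d}\int(\lambda^2+|\xi|^2)^s|\hat u(\xi)|^2\,d\xi,$$

which we also use with $\lambda=0$.

The posterior mean $I_\lambda f$ is the interpolant of least norm. Let $K_{\lambda,X}$ be the kernel matrix, $f_X$ the data vector, and $Q_X(\lambda)=f_X^{\mathsf T}K_{\lambda,X}^{-1}f_X=\|I_\lambda f\|_\lambda^2$. For given $\lambda$, the likelihood is maximised by $\sigma^2_{\rm ML}=Q_X(\lambda)/N$. The estimate $\lambda_{\rm ML}$ is any minimiser of

$$\ell(\lambda)=N\log Q_X(\lambda)+\log\det K_{\lambda,X}.$$

The integral over a cube $D$ has posterior variance $\sigma^2V(D)$ and standard score $Z(D)$, where

$$V(D)^{1/2}=\sup\Big\{\int_Du:\ \|u\|_\lambda\le1,\ u|_X=0\Big\},\qquad Z(D)=\frac{\int_D(F-I_\lambda f)}{\sigma_{\rm ML}V(D)^{1/2}}.$$

We use the following sampling inequality [1, Theorem 4.1]. If $D$ is a cube of side length in $[1,3]$, and $u\in H^s$ vanishes on a subset of $D$ with sufficiently small fill distance $\delta$, then

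$$\|u\|_{L^2(D)}\le C_{d,s}\,\delta^s\|u\|_0.\tag{1}$$

Except in Section 3.2, $\lambda\le\Lambda$ for a fixed $\Lambda\ge1$, and $h$ is small. Constants in $\lesssim$ and $O(\cdot)$ may depend on $d$, $\nu$, $\Lambda$ and a bound for $\|F\|_{H^{s+1}}$, but not on $h$ or $\lambda$. We write $\Delta_yu=u(\cdot+y)-u$.

### 2.2. The boundary functional

Let $E_\lambda f$ be the extension of $f$ to $\mathbb R^d$ of least norm $\|\cdot\|_\lambda$, and let $Q(\lambda)=\|E_\lambda f\|_\lambda^2$. Their limits as $\lambda\downarrow0$, which exist by Lemma 3.1, are denoted $E_0f$ and $Q(0)$. For $\lambda\ge0$ define

$$B_\lambda(f)=\lim_{r\downarrow0}\frac{\Gamma(s+2)}{r^{s+1}}\int_{\Omega_r}(F-E_\lambda f).\tag{2}$$

We prove below that the limit exists and does not depend on $F$. Informally, it is the integral over $\partial\Omega$ of the jump in the $s$th normal derivative of $E_\lambda f$.

### 2.3. Lattice constants

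For $\kappa\ge0$ define a periodic function $b_\kappa$ and the cardinal function $\chi_\kappa$ by

$$\frac1{b_\kappa(\omega)}=\sum_{m\in\mathbb Z^d}(\kappa^2+|\omega+2\pi m|^2)^{-s},\qquad \hat\chi_\kappa(\omega)=\frac{b_\kappa(\omega)}{(\kappa^2+|\omega|^2)^{s}}.$$

For scalar $\omega$ put $S_\kappa(\omega)=1/b_\kappa(\omega e_1)$. The outer function on the unit disc with $|\Phi_\kappa(e^{i\omega})|^2=S_\kappa(\omega)$ is

$$\Phi_\kappa(z)=\exp\Big(\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{i\omega}+z}{e^{i\omega}-z}\log S_\kappa(\omega)\,d\omega\Big).\tag{3}$$

Its Taylor coefficients are real. Finally, set

$$P(z)=\sum_{j\ge1}p_jz^j=\frac{z\Phi_0(z)}{1-z},\qquad w_j=\int_{x_1>j}\chi_0(x)\,dx,$$

$$c=\sum_{j\ge1}w_jp_j,\qquad \zeta=\sum_{m\ne0}|2\pi m|^{-2s}.$$

## 3. ASYMPTOTICS OF THE STANDARD SCORE

We first analyse the parameter estimates, then the variance and the error, and then show that the leading term of the error does not vanish. The main theorems are in Section 3.6.

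### 3.1. Minimal extensions

Let $m_0=\lfloor\nu\rfloor+1$, so that $\nu<m_0\le s$.

**Lemma 3.1.** *If $u\in H^s$ vanishes on a grid $X_n$ with $n\ge m_0$, then*

$$|u(x)|\lesssim(1+|x|)^s\|u\|_0.\tag{4}$$

*The maps $\lambda\mapsto Q(\lambda)$ and $\lambda\mapsto E_\lambda f$ extend continuously to $[0,\infty)$, the latter for locally uniform convergence. If $f$ is not a polynomial of degree at most $\nu$, then $Q$ is strictly increasing, $Q(0)>0$, and $\inf_\lambda Q_X(\lambda)>0$ for every sufficiently dense $X$.*

*Proof.* Consider a functional $u\mapsto\sum_i c_iu(x_i)$ that annihilates polynomials of degree less than $m_0$. Taylor's theorem gives

$$\Big|\sum_i c_ie^{ix_i\cdot\xi}\Big|\lesssim\min\{|\xi|^{m_0},1\}\sum_i|c_i|(1+|x_i|)^{m_0}.$$

The function $\min\{|\xi|^{m_0},1\}|\xi|^{-s}$ is square integrable, so

$$\Big|\sum_i c_iu(x_i)\Big|\lesssim\|u\|_0\sum_i|c_i|(1+|x_i|)^{m_0}.\tag{5}$$

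To get (4), apply this to the error at $x$ of Lagrange interpolation at the points $\lfloor n/m_0\rfloor hk$, where $k\in\mathbb N_0^d$ and $|k|_1<m_0$.

For $0<\lambda'<\lambda$, orthogonality gives

$$Q(\lambda')+\|E_\lambda f-E_{\lambda'}f\|_{\lambda'}^2=\|E_\lambda f\|^2_{\lambda'}\le Q(\lambda)\le(\lambda/\lambda')^{2s}Q(\lambda').$$

The first inequality is strict if $f\ne0$. Together with (4), this proves monotonicity, continuity and convergence as $\lambda\downarrow0$.

If $f$ is not a polynomial of degree less than $m_0$, every sufficiently dense $X$ supports a functional as in (5) that does not annihilate $f$. Hence $Q(0)\ge\inf_\lambda Q_X(\lambda)>0$. □

**Lemma 3.2.** *For every $y\in\mathbb R^d$ and every design,*

$$\|\Delta_yE_\lambda f\|_\lambda\lesssim|y|^{1/2},\qquad\|E_\lambda f-I_\lambda f\|_\lambda\lesssim h^{1/2}.$$

*In particular, $Q_X(\lambda)=Q(\lambda)+O(h)$.*

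*Proof.* Equip $H^{-s}$ with the norm $\|\gamma\|_*=\|K_\lambda*\gamma\|_\lambda$. By minimality, $\beta=(\lambda^2-\Delta)^sE_\lambda f$ is supported in $\Omega$, and $\|\beta\|_*\lesssim1$. Any $\gamma\in H^{-s}$ supported in $\Omega$ is, by shrinking and mollifying, a limit of test functions supported in the interior. It therefore annihilates functions that vanish on $\Omega$. Thus $\langle\gamma,\beta\rangle_*=\gamma(F)$, and

$$\|\gamma-\beta\|_*^2=\|\gamma\|_*^2-\|\beta\|_*^2+2(\beta-\gamma)(F).$$

Let $x_0$ be the centre of $\Omega$. For $0<\delta\le1/2$ and $|y|\le\delta/2$, the map $A(x)=x_0+(1-\delta)(x-x_0)+y$ sends $\Omega$ into itself. Let $\gamma_{\delta,y}$ be the push-forward of $\beta$ under $A$. Since $|\hat\gamma_{\delta,y}(\xi)|=|\hat\beta((1-\delta)\xi)|$, we have $\|\gamma_{\delta,y}\|_*^2\le(1-\delta)^{-d}\|\beta\|_*^2$. Since $F\in H^{s+1}$ has compact support, $\|F-F\circ A\|_\lambda\lesssim\delta$. Consequently

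$$\|\gamma_{\delta,y}-\beta\|_*\lesssim\delta^{1/2}.$$

As $\gamma_{\delta,y}$ is a translate of $\gamma_{\delta,0}$, taking $\delta=2|y|$ proves the first claim for $|y|\le1/4$. For larger $y$ it is trivial.

Averaging the square of the first claim over $|y|\le1/R$ gives $\int_{|\xi|\ge R}\hat K_\lambda|\hat\beta|^2\lesssim R^{-1}$. Summing over dyadic annuli, $\int_{|\xi|\le R}|\hat\beta|^2\lesssim R^{2s-1}$ for $R\ge1$.

Let $g$ be the average of $\gamma_{h,hy}$ against a fixed smooth probability density supported in $|y|\le1/2$. Then $g$ is supported in $\Omega$, $\|g-\beta\|_*\lesssim h^{1/2}$, and the preceding bound gives $\|g\|_{L^2}\lesssim h^{1/2-s}$. The function $e=E_\lambda f-I_\lambda f$ vanishes on $X$ and is orthogonal to $I_\lambda f$. By (1),

$$\|e\|_\lambda^2=\beta(e)\le\|\beta-g\|_*\|e\|_\lambda+\|g\|_{L^2}\|e\|_{L^2(\Omega)}\lesssim h^{1/2}\|e\|_\lambda.\qquad\square$$

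### 3.2. Maximum likelihood estimation

**Proposition 3.3.** *Suppose that $f$ is not a polynomial of degree at most $\nu$. For any designs with $h\to0$, minimisers of $\ell$ over $(0,\Lambda]$ eventually exist and tend to zero. For the grids $X_n$, the same holds for minimisers over $(0,\infty)$.*

*Proof.* The matrix $K_{\lambda,X}$ increases as $\lambda$ decreases, and its trace diverges as $\lambda\downarrow0$. By Lemma 3.1, $\ell(0+)=\infty$, so minimisers over $(0,\Lambda]$ exist.

Fix $\lambda'<\Lambda$ and $\varepsilon>0$. There are $C$ and $R$ such that $\hat K_{\lambda'}\le(1+\varepsilon)\hat K_\Lambda+C1_{\{|\xi|\le R\}}$. With $e_\xi=(e^{ix\cdot\xi})_{x\in X}$,

$$0\le\log\frac{\det K_{\lambda',X}}{\det K_{\Lambda,X}}\le\operatorname{tr}(K_{\Lambda,X}^{-1}K_{\lambda',X})-N\le\varepsilon N+C\int_{|\xi|\le R}e_\xi^*K_{\Lambda,X}^{-1}e_\xi\,d\xi.$$

The integrand is at most the squared norm of a smooth cut-off of $e^{ix\cdot\xi}$, so it is bounded independently of $X$. The logarithm is therefore $o(N)$. By monotonicity of $Q_X$ and of the determinant,

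$$\inf_{2\lambda'\le\lambda\le\Lambda}\ell(\lambda)-\ell(\lambda')\ge N\log\frac{Q(2\lambda')}{Q(\lambda')}-o(N),$$

which is eventually positive. This proves the first claim.

It remains to exclude large $\lambda$ for grids. The matrix $K_{\lambda,X}$ is multilevel Toeplitz, with symbol proportional to $1/b_{\lambda h}$. Termwise comparison shows that $\inf b_\kappa/\sup b_\kappa\gtrsim\min\{\kappa,1\}^{2s}$ for all $\kappa>0$, which bounds the condition number. Since $|f_X|^2/N\to\int_\Omega f^2>0$,

$$\ell(\lambda)/N\ge\log\big(N\min\{\lambda h,1\}^{2s}\big)-C.$$

On the other hand, $\det K_{1,X}$ is a product of sequential conditional variances. In lexicographic order, all but $O(Nh)$ nodes have $m_0$ predecessors along the first coordinate direction. Their conditional variances are at most the variance of an $m_0$th difference, which is $O(h^{2\nu})$. The others are at most $K_1(0)$. Hence $\ell(1)/N\le\log(Nh^{2s})+C$. It follows that $\ell(\lambda)>\ell(1)$ once $\min\{\lambda,1/h\}$ exceeds a constant. □

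### 3.3. Reduction to the boundary

In Sections 3.3 and 3.4 the design is $X_n$.

**Lemma 3.4.** *Uniformly in $\kappa\in[0,1]$, we have $|\chi_\kappa(x)|\lesssim(1+|x|)^{-d-2s}$, and the Fourier coefficients of $b_\kappa$ obey the same bound. Moreover, $\chi_\kappa\to\chi_0$ in $L^1$ as $\kappa\to0$.*

*Proof.* Let $\rho=(\kappa^2+|\omega|^2)^s$. Near $[-\pi,\pi]^d$ we have $b_\kappa=\rho/(1+\rho\Sigma)$ and $\hat\chi_\kappa=1/(1+\rho\Sigma)$. Here $\Sigma>0$ is the sum over $m\neq0$ in the definition of $1/b_\kappa$, and its derivatives are bounded uniformly in $\kappa$. As $|\partial^\alpha\rho|\lesssim1+|\omega|^{2s-|\alpha|}$ there, the chain rule gives the same bound for $b_\kappa$ and $\hat\chi_\kappa$. On the cell centred at $2\pi m$ it follows that

$$|\partial^\alpha\hat\chi_\kappa(\omega)|\lesssim(1+|m|)^{-2s}\big(1+|\omega-2\pi m|^{2s-|\alpha|}\big).$$

For an integer $k>2s+d$ and small $y$, this implies $\|\Delta_y^k\hat\chi_\kappa\|_{L^1}\lesssim|y|^{2s+d}$. Indeed, use the integrable derivatives of order $\lceil2s\rceil$ within distance $2k|y|$ of $2\pi\mathbb Z^d$, and derivatives of order $k$ elsewhere. Taking $y=\pi x/|x|^2$ proves the decay of $\chi_\kappa$. The argument on the torus for $b_\kappa$ is identical. The last claim follows by dominated convergence, first in $\omega$ and then in $x$. □

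For functions on $h\mathbb Z^d$, let $\langle u,v\rangle=h^d\sum_zu(z)v(z)$ and $\tilde u(\xi)=h^d\sum_zu(z)e^{-iz\cdot\xi}$. With $\mathbb T_h=[-\pi/h,\pi/h]^d$ and $\langle\xi\rangle=1+\operatorname{dist}(\xi,2\pi\mathbb Z^d/h)$, define

$$|u|_r^2=(2\pi)^{-d}\int_{\mathbb T_h}\langle\xi\rangle^{2r}|\tilde u|^2.$$

We use the same notation on $h\mathbb Z$.

Let $L$ be the lattice convolution operator with symbol $a(\xi)=h^{-2s}b_{\lambda h}(h\xi)$. Writing $\xi_m=\xi+2\pi m/h$, we have $1/a(\xi)=\sum_m\hat K_\lambda(\xi_m)$. Thus $a\asymp(\lambda^2+|\xi|^2)^s$ on $\mathbb T_h$, and $|\nabla a|\lesssim\langle\xi\rangle^{2s-1}$. For $u\in H^s$ we have $\tilde u(\xi)=\sum_m\hat u(\xi_m)$, so the Cauchy–Schwarz inequality gives

$$(2\pi)^{-d}\int_{\mathbb T_h}a|\tilde u|^2\le\|u\|_\lambda^2.\tag{6}$$

The cardinal interpolant $I^\infty u=\sum_zu(z)\chi_{\lambda h}((\cdot-z)/h)$ has Fourier transform $\hat K_\lambda a\tilde u$. The operator $I^\infty$ is the orthogonal projection whose null space consists of the functions vanishing on $h\mathbb Z^d$. It fixes $I_\lambda f$, and $LI_\lambda f$ is supported on $X_n$.

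**Lemma 3.5.** *Let $u\in H^s$ vanish on $X_n$. Put $M=\lceil s\rceil+1$ and $w(z)=\int_{(\Omega-z)/h}\chi_{\lambda h}$. Then*

$$\int_\Omega u=\int_\Omega(u-I^\infty u)+h^d\sum_{z\notin\Omega}w(z)u(z).\tag{7}$$

*Outside $\Omega_{r/2}$ we have $|w(z)|\lesssim(h/r)^{2s}$. The points outside $\Omega_{1/(4M)}$ contribute $O(h^{2s}\|u\|_\lambda)$ to the sum. For $r\in h\mathbb N$ with $r\le1/(2M)$,*

$$h^d\sum_{z\in\Omega_r}u(z)^2\lesssim r^{2s}\max_{y\in\{\pm r\}^d}\|\Delta_yu\|_\lambda^2.\tag{8}$$

*Finally, $\|F-I^\infty F\|_{L^2}=o(h^{s+1})$ and $|F|_{s+1}\lesssim1$.*

*Proof.* Identity (7) follows by integrating $I^\infty u$. Lemma 3.4 gives the bound on $w$. It also gives $|w(z)|\lesssim h^{2s}(1+|z|)^{-d-2s}$ outside $\Omega_{1/(4M)}$, which together with (4) bounds the distant terms.

For a lattice point $z\in\Omega_r$, choose $y\in\{\pm r\}^d$ pointing towards the centre in each coordinate. Then $z+y,\dots,z+My\in X_n$, so $u(z)=\pm\Delta_y^Mu(z)$. Now (8) follows from (6) and $|e^{iy\cdot\xi}-1|^{M-1}\lesssim(r|\xi|)^s$.

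Split $F=F_1+F_2$, where $\hat F_1=1_{\mathbb T_h}\hat F$. We have $\hat\chi_\kappa\ge0$ and $\sum_m\hat\chi_\kappa(\cdot+2\pi m)=1$. Also $1-\hat\chi_{\lambda h}(h\xi)\lesssim(h\langle\xi\rangle)^{2s}$ on $\mathbb T_h$. Since $s>1$, dominated convergence gives

$$\|F_1-I^\infty F_1\|_{L^2}^2\lesssim\int_{\mathbb T_h}(h\langle\xi\rangle)^{4s}|\hat F|^2=o(h^{2s+2}).$$

Moreover $\|I^\infty F_2\|_{L^2}\le|F_2|_0$, and by Cauchy–Schwarz

$$\|F_2\|_{L^2}^2+|F_2|_0^2\lesssim h^{2s+2}\int_{\mathbb R^d\setminus\mathbb T_h}|\xi|^{2s+2}|\hat F|^2=o(h^{2s+2}).$$

Both final claims follow. □

**Proposition 3.6.** *For any sequence $\lambda_n\in(0,\Lambda]$, $V(\Omega)\sim\zeta h^{2s}$.*

*Proof.* Let $\|u\|_\lambda\le1$ and $u|_{X_n}=0$. Split the sum in (7) into the shells $\Omega_r\setminus\Omega_{r/2}$, $r=h,2h,4h,\dots$, and the distant terms. By (8), a shell contributes $O((h/r)^{2s}r^{s+1/2})$, so the sum is $O(h^{s+1/2})$. Thus $V(\Omega)^{1/2}=V_\infty^{1/2}+O(h^{s+1/2})$, where $V_\infty$ is defined with $h\mathbb Z^d$ in place of $X_n$.

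A function vanishes on $h\mathbb Z^d$ exactly when $\sum_m\hat u(\xi_m)=0$ almost everywhere. Duality for each $\xi$ gives

$$V_\infty=(2\pi)^{-d}\int_{\mathbb T_h}\min_{q\in\mathbb C}\sum_m\hat K_\lambda(\xi_m)\,|\hat1_\Omega(\xi_m)-q|^2\,d\xi.$$

The function $h^{-2s}\sum_{m\ne0}\hat K_\lambda(\xi_m)$ is bounded on $\mathbb T_h$ and converges pointwise to $\zeta$. Also $\int_{\mathbb R^d\setminus\mathbb T_h}|\hat1_\Omega|^2\to0$. The choice $q=\hat1_\Omega(\xi)$ therefore gives $\limsup h^{-2s}V_\infty\le\zeta$. For fixed $\xi$, the minimising $q$ is a weighted mean that tends to $\hat1_\Omega(\xi)$. Fatou's lemma gives the matching lower bound. □

### 3.4. The boundary layer

Let $\lambda=\lambda_n\to\lambda_*\in[0,\Lambda]$, and put $v_n=F-I_{\lambda_n}f$ and $v=F-E_{\lambda_*}f$. By Lemmas 3.1 and 3.2, $|v_n(x)|\lesssim(1+|x|)^s$, and $v_n\to v$ locally uniformly. Also $\|\Delta_yv_n\|_\lambda^2\lesssim|y|+h$. From (8) and passage to the limit we obtain, for $r\le 1/(4M)$,

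$$h^d\sum_{z\in\Omega_{2r}}v_n(z)^2\lesssim r^{2s+1},\qquad\int_{\Omega_r}v^2\lesssim r^{2s+1}.\tag{9}$$

Near a given face of $\Omega$, write $x=(t,x')$, where $t$ is the signed distance to the hyperplane of the face, positive outside.

**Lemma 3.7.** *Let $\eta\in C_c^\infty(\mathbb R^d)$ satisfy $\operatorname{supp}\eta\cap\{t\le0\}\subset\Omega$, and put*

$$U_n(t)=h^{d-1}\sum_{z'}(\eta v_n)(t,z'),\qquad U(t)=\int(\eta v)(t,x')\,dx'.$$

*There is $\tau\in\mathbb R$ such that*

$$h^{-s}U_n(jh)\to\tau p_j\quad(j\ge1),\qquad U(t)=\frac{\tau t^s}{\Gamma(s+1)}+O(t^{s+1/2})\quad(t\downarrow0).$$

*The implied constant depends on $\eta$ but not on $\lambda_*$.*

*Proof. Step 1: an equation on the half-line.* Let $\varphi$ be finitely supported in $\{h,2h,\dots\}$, and regard it also as a function on $h\mathbb Z^d$ that is constant in $z'$. On such functions $L$ acts as the univariate operator $L_1$ with symbol $a(\xi e_1)$. Since $Lv_n=LF$ outside $\Omega$,

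$$\langle L_1U_n,\varphi\rangle=\langle v_n,\eta L\varphi\rangle=\langle LF,\eta\varphi\rangle-\langle v_n,[L,\eta]\varphi\rangle.$$

Peetre's inequality gives $|\eta\varphi|_r\lesssim|\varphi|_r$ for every real $r$ and every fixed smooth cut-off. As $|F|_{s+1}\lesssim 1$, the first term is $O(|\varphi|_{s-1})$.

By Lemma 3.4, the kernel of $[L,\eta]$ is $O(|z-\bar z|^{-d-2s})$, and it vanishes unless $z$ or $\bar z$ lies in $\operatorname{supp}\eta$. Let $\eta_1\in C_c^\infty$ equal one within unit distance of $\operatorname{supp}\eta$. The growth bound on $v_n$ gives

$$\langle v_n,[L,\eta]\varphi\rangle=\langle\eta_1v_n,[L,\eta]\eta_1\varphi\rangle+O(|\varphi|_0).$$

On a ball, the $H^s$ norm of $v_n$ is bounded by a multiple of its $L^2$ norm there plus $\|v_n\|_0$. Hence $|\eta_1v_n|_s\lesssim1$, by (6) with $\lambda=1$. The transform of $[L,\eta]\psi$ is

$$(2\pi)^{-d}\int_{\mathbb R^d}\hat\eta(\omega)\big(a(\xi)-a(\xi-\omega)\big)\tilde\psi(\xi-\omega)\,d\omega.$$

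The difference is $O((1+|\omega|)^{2s}\langle\xi\rangle^{2s-1})$, so $|[L,\eta]\psi|_{-s}\lesssim|\psi|_{s-1}$. Altogether, $|\langle L_1U_n,\varphi\rangle|\lesssim|\varphi|_{s-1}$.

The identity $\langle U_n,\varphi\rangle=\langle\eta_1v_n,\eta\varphi\rangle$ holds for every $\varphi$ on $h\mathbb Z$ and gives $|U_n|_s\lesssim1$. Let $L'$ be $L_1$ with $\lambda$ replaced by $1$. Since $0\le\partial a/\partial(\lambda^2)\le s(\lambda^2+|\xi|^2)^{s-1}$ on $\mathbb T_h$, the two symbols differ by $O(\langle\xi\rangle^{2s-2})$. Therefore

$$|\langle L'U_n,\varphi\rangle|\lesssim|\varphi|_{s-1}\tag{10}$$

for all square-summable $\varphi$ supported in $t>0$.

*Step 2: factorisation.* Let $(\mathsf T\varphi)(t)=\varphi(t-h)$ and $A_h=h^s\Phi_h(\mathsf T)$. Both $A_h$ and its inverse preserve support in $t>0$. We have $L'=(A_h^{-1})^*A_h^{-1}$, and the symbol of $A_h$ has modulus comparable to $\langle\xi\rangle^{-s}$.

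Since $U_n$ vanishes for $t\le0$, so does $y_n=A_h^{-1}U_n$, and $|y_n|_0\lesssim1$. In (10) take $\varphi=A_hh^{-1}(1-\mathsf T)\psi$, with $\psi$ supported in $t>0$. Then $|\varphi|_{s-1}\lesssim|\psi|_0$, and we conclude that

$$h\sum_{t>0}\Big|\frac{y_n(t+h)-y_n(t)}h\Big|^2\lesssim1.$$

Interpolate $y_n$ linearly on $[h,\infty)$ and extend it as a constant to $[0,h]$. These functions are bounded in $H^1(0,\infty)$. A subsequence converges boundedly and locally uniformly on $[0,\infty)$ to some $y$ with $\|y\|_{H^1}\lesssim1$. Put $\tau=y(0)$.

As $\log S_h\to\log S_0$ in $L^1$, the Taylor coefficients of $\Phi_h$ converge to those of $\Phi_0$. The first $j$ of the latter sum to $p_j$. Thus $U_n=A_hy_n$ yields $h^{-s}U_n(jh)\to\tau p_j$ along the subsequence.

*Step 3: identification.* For $q>0$, substituting $\omega=h\xi$ in (3) and using dominated convergence gives

$$\log\big(h^s\Phi_h(e^{-qh})\big)\to-\frac s{2\pi}\int_{\mathbb R}\frac{q\log(1+\xi^2)}{q^2+\xi^2}\,d\xi=-s\log(1+q).$$

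Take discrete Laplace transforms in $U_n=A_hy_n$ and pass to the limit. The Laplace transform of $U$ is then $(1+q)^{-s}$ times that of $y$, so

$$U(t)=\frac1{\Gamma(s)}\int_0^t(t-r)^{s-1}e^{-(t-r)}y(r)\,dr.$$

Since $y(r)=\tau+O(r^{1/2})$, this proves the expansion of $U$. It also shows that $\tau$ is the same for all subsequences. □

**Proposition 3.8.** *The limit (2) exists uniformly in $\lambda\in[0,\Lambda]$, is continuous in $\lambda$, and is $O(\|F\|_{H^{s+1}})$. The series defining $c$ converges absolutely. If $\lambda_n\to\lambda_*$, then*

$$h^{-s-1}\int_\Omega(f-I_{\lambda_n}f)\to cB_{\lambda_*}(f).$$

*Proof.* From $S_0(\omega)\lesssim|1-e^{i\omega}|^{-2s}$ and (3) we get $|P(z)|\lesssim|1-z|^{-s-1}$. Parseval's identity on $|z|=1-1/J$ then gives $\sum_{j\le J}p_j^2\lesssim J^{2s+1}$. Since $w_j=O(j^{-2s})$ and $s>1$, the series converges absolutely.

Fix a small $\delta>0$. For each of the $2d$ faces, choose a smooth cut-off $\eta_i$ with values in $[0,1]$. Let it be supported in $\{|t|\le\delta/2,\ x'\in[\delta,1-\delta]^{d-1}\}$ and equal to one near $\{0\}\times[2\delta,1-2\delta]^{d-1}$. Let $\tau_\delta$ be the sum of the corresponding numbers in Lemma 3.7.

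For small $r$, the part of $\Omega_r\setminus\Omega$ where $\sum_i\eta_i\ne1$ has volume $O(\delta r)$. By (9) and Lemma 3.7,

$$\frac{\Gamma(s+2)}{r^{s+1}}\int_{\Omega_r}v=\tau_\delta+O(\delta^{1/2})+O_\delta(r^{1/2}),$$

uniformly in $\lambda_*$. Hence the limit (2) exists uniformly, and $B_{\lambda_*}(f)=\tau_\delta+O(\delta^{1/2})$. Continuity follows from Lemma 3.1, and boundedness from (9) and homogeneity.

Now apply (7) to $v_n$. Its first term is $\int_\Omega(F-I^\infty F)=o(h^{s+1})$. By (9), the shell $\Omega_r\setminus\Omega_{r/2}$ contributes $O(h^{s+1}(h/r)^{s-1})$ to the sum. Fix a power of two $J$. The points outside $\Omega_{Jh}$ contribute $O(J^{1-s}h^{s+1}+h^{2s})$.

Within $\Omega_{Jh}$ and for small $h$, inserting the factor $\sum_i\eta_i$ changes the sum by $O(\delta^{1/2}h^{s+1})$, by the same volume estimate on each shell. On $\operatorname{supp}\eta_i\cap\{t=jh\}$ we have $w(z)\to w_j$ uniformly, by Lemma 3.4 and the symmetries of $\chi_0$. Since (9) gives $h^d\sum_{z\in\Omega_{Jh}}|v_n(z)|=O_J(h^{s+1})$, we may replace $w(z)$ by $w_j$. Lemma 3.7 now gives

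$$h^{-s-1}\int_\Omega v_n=\tau_\delta\sum_{j\le J}w_jp_j+O(J^{1-s}+\delta^{1/2})+o(1).$$

Let $n\to\infty$, then $\delta\to0$ and $J\to\infty$. □

### 3.5. The leading term does not cancel

**Proposition 3.9.** *For all $d\ge2$ and $\nu\ge1/2$, we have $c<0$.*

*Proof.* Write $S=S_0$ and $\Phi=\Phi_0$.

*Step 1: an integral representation.* The integral of $\chi_0$ over $x'$ has Fourier transform $|\omega|^{-2s}/S(\omega)$. Fourier inversion and periodisation give

$$w_j=\frac12-\frac1\pi\int_0^\pi\Big(\frac1\omega-R(\omega)\Big)\sin j\omega\,d\omega,$$

where $R$ is defined on $(0,\pi]$ by

$$\omega SR=S-\omega^{-2s}+\omega\sum_{k\ge1}\big[(2\pi k-\omega)^{-2s-1}-(2\pi k+\omega)^{-2s-1}\big].\tag{11}$$

Thus $0\le R\lesssim\omega^{2s-1}$. Rotating the contour,

$$\frac12-\frac1\pi\int_0^\pi\frac{\sin j\omega}\omega\,d\omega=\frac1\pi\int_\pi^\infty\frac{\sin j\omega}\omega\,d\omega=(-1)^j\int_0^\infty\frac{e^{-jy}}{\pi^2+y^2}\,dy.$$

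Multiply $w_j$ by $p_j\rho^j$, sum, and let $\rho\uparrow1$. The bound $|P(z)|\lesssim|1-z|^{-s-1}$ justifies the limit and gives $c=-c_1+c_2$, where

$$c_1=\int_0^\infty\frac{\Phi(-e^{-y})\,dy}{(1+e^y)(\pi^2+y^2)}>0,\qquad c_2=\frac1\pi\int_0^\pi R(\omega)\operatorname{Im}P(e^{i\omega})\,d\omega.$$

*Step 2: lattice sums.* Let $\zeta_0=\sum_{m\ne0}|m|^{-2s}$. For $0<t\le1/2$ write

$$(2\pi)^{2s}S(2\pi t)=t^{-2s}+(1-t)^{-2s}+W(t).\tag{12}$$

The function $W$ is non-increasing. Indeed, its terms on the first axis form pairs $(k+t)^{-2s}+(k+1-t)^{-2s}$. Every parallel line of lattice points contributes a mixture of periodised Gaussians, and these decrease on $[0,1/2]$. Hence $W\le W(0)\le\zeta_0$.

With $\vartheta(u)=\sum_{k\in\mathbb Z}e^{-\pi k^2u}$,

$$\zeta_0=\frac{\pi^s}{\Gamma(s)}\int_0^\infty u^{s-1}\big(\vartheta(u)^d-1\big)\,du.$$

We have $\vartheta(1)<1.09$. Therefore $\vartheta(u)=u^{-1/2}\vartheta(1/u)\le1.09u^{-1/2}$ for $u\le1$, and $\vartheta(u)^d-1\le(1.09^d-1)e^{-\pi(u-1)}$ for $u\ge1$. Using $\nu\ge1/2$, $\sup_s2\pi^s/\Gamma(s)<34$ and $e^\pi<24$, we get $\zeta_0\le58\cdot1.09^d-24$. Since $2s\ge d+1$, it follows that

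$$\zeta_0\le66\quad\text{if }d\le5,\qquad4^{-s}\zeta_0\le66/64\quad\text{if }s\ge3.\tag{13}$$

For $d=2$ we also have $\zeta_0\le\sum_k8k\cdot k^{-3}<14$.

*Step 3: the case $s\le3$.* Here $d\le5$. We claim that $q=-\tfrac12(\log S)'$ satisfies

$$\tfrac12\cot\tfrac\omega2\le q(\omega)\le\tfrac32\cot\tfrac\omega2+\tan\tfrac\omega2\qquad(0<\omega<\pi).\tag{14}$$

Every term of $\omega^{2s}S(\omega)$ is non-decreasing on $(0,\pi)$, so $q\le3/\omega$. The upper bound follows because, for $0<x<\pi/2$,

$$\frac1x-\cot x=\sum_{k\ge1}\frac{2x}{k^2\pi^2-x^2}\le\frac49x\le\frac49\tan x.$$

For the lower bound, put $\omega=\pi(1-u)$, $\alpha=2s$ and $Y=(1-u)^{-\alpha}+(1+u)^{-\alpha}\ge2$. We must show that $dS/du\ge\pi\tan(\pi u/2)S$. By (12), $\pi^\alpha S\le Y+2^{-\alpha}\zeta_0$, and

$$(1-u^2)\pi^\alpha\frac{dS}{du}\ge\alpha\big[(1-u)^{1-\alpha}-(1+u)^{1-\alpha}+2uY\big]\ge2\alpha u(\alpha-1+Y).$$

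The partial fraction expansion of the tangent gives $(1-u^2)\pi\tan(\pi u/2)\le\pi^2u/2\le5u$. As $Y\ge2$ and $2\alpha>5$, it suffices that

$$2\alpha(\alpha+1)-10\ge5\cdot2^{-\alpha}\zeta_0.$$

This holds for $d=2$, where $\alpha\ge3$ and $\zeta_0<14$. It also holds for $3\le d\le5$, where $\alpha\ge4$ and $\zeta_0\le66$. This proves (14).

The argument of $\Phi$ is the conjugate function of $\frac12\log S$. Integration by parts gives

$$\arg\Phi(e^{i\omega})=\frac1\pi\int_0^\pi q(t)\log\left|\frac{\sin((\omega+t)/2)}{\sin((\omega-t)/2)}\right|dt.$$

The kernel is non-negative. Applying the formula to $1/(1-z)$ and $1+z$ shows that it maps $\frac12\cot\frac t2$ to $(\pi-\omega)/2$, and $\frac12\tan\frac t2$ to $\omega/2$. By (14),

$$(\pi-\omega)/2\le\arg\Phi(e^{i\omega})\le(3\pi-\omega)/2.$$

The argument of $z/(1-z)$ at $e^{i\omega}$ is $(\pi+\omega)/2$, so $\arg P(e^{i\omega})\in[\pi,2\pi]$. Thus $c_2\le0$ and $c<0$.

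*Step 4: the case $s\ge3$.* We show that $|c_2|<c_1$. By (11) and (12), $(2\pi)^{2s}\omega SR\le\zeta_0+(1-t)^{-2s-1}$ at $\omega=2\pi t$. Also $|P(e^{i\omega})|\le\pi S^{1/2}/(2\omega)$ and $S\ge\omega^{-2s}$. Substituting $r=t/(1-t)$ and using (13),

$$\begin{aligned}\pi^s|c_2|&\le\frac{2^{-s}}{4\pi}\int_0^{1/2}\big[\zeta_0+(1-t)^{-2s-1}\big]t^{s-2}\,dt\\&=\frac{4^{-s}\zeta_0}{2\pi(s-1)}+\frac1{2\pi}\int_0^1r^{s-2}\Big(\frac{1+r}2\Big)^{s+1}dr\\&\le\frac{66}{256\pi}+\frac{43}{320\pi}<0.13.\end{aligned}$$

Since $\csc^2x-x^{-2}$ increases on $(0,\pi/2]$, we have $\omega^{-2}\ge\pi^{-2}+\frac14\cot^2\frac\omega2$. The right side is $|H(e^{i\omega})|^2$ for the outer function

$$H(z)=\frac1\pi+\frac{1+z}{2(1-z)}.$$

Hence $\Phi\ge H^s$ on $(-1,1)$. With $u=\tanh(y/2)$ this yields

$$\pi^sc_1\ge\int_0^\infty\frac{(1+\pi u/2)^3(1-u)}2\,\frac{dy}{\pi^2+y^2}.$$

The first fraction is log-concave in $u$ and exceeds one at $u=1/4$ and $u=5/6$. Therefore

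$$\pi^sc_1\ge\int_{\log(5/3)}^{\log11}\frac{dy}{\pi^2+y^2}>0.15.\qquad\square$$

**Proposition 3.10.** *For every $\lambda\ge0$, $B_\lambda$ is a non-zero bounded linear functional on $H^{s+1}(\Omega)$.*

*Proof.* Propositions 3.8 and 3.9 show that $B_\lambda(f)$ does not depend on $F$ and is linear and bounded. We construct $f$ with $B_\lambda(f)=1$.

Use the coordinates $(t,x')$ of one face. Take $\psi\in C_c^\infty((0,1)^{d-1})$ with integral one, $\eta\in C_c^\infty(-\frac12,\frac12)$ equal to one near zero, and an integer $k\ge2s$. Define

$$\varphi=\psi(x')\eta(t)\frac{t_+^s}{\Gamma(s+1)},\qquad\beta=\psi(x')(-\partial_t)^k\Big[\eta(t)\frac{(-t)_+^{k-s}}{\Gamma(k-s+1)}\Big],$$

and let $\hat G=(\lambda^2+|\xi|^2)^{-s}\hat\beta$. For $|\xi_1|\le1$, the factor $\xi_1^k$ in $\hat\beta$ gives $|\hat G|\lesssim|\hat\psi|$, even if $\lambda=0$. For $|\xi_1|\ge1$, up to rapidly decreasing terms, $\hat\varphi=\hat\psi\,(i\xi_1)^{-s-1}$ and $\hat\beta=\hat\psi\,(-i\xi_1)^{s-1}$. Since $|\xi_1|^{-2s}(-i\xi_1)^{s-1}=-(i\xi_1)^{-s-1}$, the leading terms cancel, and

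$$|\hat G+\hat\varphi|\lesssim(1+|\xi'|^2)|\hat\psi(\xi')|(1+|\xi_1|)^{-s-3}.$$

Thus $G\in H^s$ and $G+\varphi\in H^{s+1}$. Let $f=G|_\Omega$, and let $F$ agree with $G+\varphi$ near $\Omega$.

Because $\beta$ is supported in $\Omega$, $G$ is orthogonal in $\langle\cdot,\cdot\rangle_\lambda$ to the functions vanishing on $\Omega$. For $\lambda>0$ this means that $E_\lambda f=G$. For $\lambda=0$ it gives

$$\|G\|_0^2+\|E_\mu f-G\|_0^2=\|E_\mu f\|_0^2\le\|G\|_\mu^2\to\|G\|_0^2\qquad(\mu\downarrow0),$$

so again $E_0f=G$, by (4). Hence $F-E_\lambda f=\varphi$ near $\Omega$, and (2) equals one. □

### 3.6. Main theorems

**Theorem 3.11.** *Let $d\ge2$, $\nu\ge1/2$ and $s=\nu+d/2$. Suppose that $f\in H^{s+1}(\Omega)$ is not a polynomial of degree at most $\nu$ and is observed on the grids $X_n$. Either fit $\lambda$ by maximum likelihood over $(0,\infty)$ and put $\lambda_*=0$, or fix $\lambda=\lambda_*>0$. Then*

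$$\int_\Omega(f-I_\lambda f)=\big(cB_{\lambda_*}(f)+o(1)\big)h^{s+1},\qquad\sigma_{\rm ML}V(\Omega)^{1/2}\sim\sqrt{\zeta Q(\lambda_*)}\,h^{s+d/2},$$

*where $c<0$ and $Q(\lambda_*)>0$. Consequently,*

$$\lim_{n\to\infty}\frac{Z(\Omega)}{N^{1/2-1/d}}=\frac{cB_{\lambda_*}(f)}{\sqrt{\zeta Q(\lambda_*)}}.$$

*The limit is non-zero on an open and dense subset of $H^{s+1}(\Omega)$ that contains polynomials. For these $f$ and $d\ge3$, the central credible interval of any fixed level excludes $\int_\Omega f$ for all sufficiently large $n$.*

*Proof.* By Proposition 3.3, $\lambda\to\lambda_*$ in both cases. Lemmas 3.1 and 3.2 give $N\sigma^2_{\rm ML}\to Q(\lambda_*)>0$. The asymptotic formulae follow from Propositions 3.6, 3.8 and 3.9. By Proposition 3.10, the excluded functions form the union of a closed hyperplane and a finite-dimensional space. The complement is open and dense, and it contains polynomials because they are dense in $H^{s+1}(\Omega)$. □

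For other designs, the leading error might cancel because of how the points sit relative to the boundary. The next theorem shows that such cancellation is lost under almost every small displacement of the boundary. No separation of the points is assumed.

**Theorem 3.12.** *Let $d\ge2$ and $\nu\ge1/2$, and consider any sequence of designs in $\Omega$ with fill distance $h\to0$. Either fit $\lambda$ by maximum likelihood over $(0,\Lambda]$ and put $\lambda_*=0$, or fix $\lambda=\lambda_*>0$. Let $F\in H^{s+1}(\mathbb R^d)$. Suppose that $f=F|_\Omega$ is not a polynomial of degree at most $\nu$ and that $B_{\lambda_*}(f)\ne0$. Then, for any $\varepsilon_N\to0$, the Lebesgue measure of*

$$\big\{\theta\in(0,1):\ |Z(\Omega_{\theta h})|\le\varepsilon_NN^{1/2-1/d}\big\}$$

*tends to zero. In particular, if $d\ge3$, the central credible interval of a fixed level covers $\int_{\Omega_{\theta h}}F$ only for a set of $\theta\in(0,1)$ whose measure tends to zero.*

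*Proof.* We may cut $F$ off away from $\Omega$. By Proposition 3.3, $\lambda\to\lambda_*$. Put

$$g_N(\theta)=h^{-s-1}\int_{\Omega_{\theta h}}(F-I_\lambda f).$$

For $\theta<1$, (1) gives $V(\Omega_{\theta h})\lesssim h^{2s}$. Also $\sigma_{\rm ML}\lesssim N^{-1/2}$ and $h\gtrsim N^{-1/d}$. Therefore $|Z(\Omega_{\theta h})|\gtrsim N^{1/2-1/d}|g_N(\theta)|$. By dominated convergence, it suffices to show that every subsequence has a further subsequence along which $g_N(\theta)$ has a non-zero, possibly infinite, limit for almost every $\theta$.

Let $e=E_\lambda f-I_\lambda f$. By (1) and Lemma 3.2, $\|e\|_{L^2(\Omega_{\theta h})}\lesssim(1+\theta)^sh^{s+1/2}$ for every fixed $\theta>0$ and large $N$. The set $\Omega_{\theta h}\setminus\Omega$ consists of $2d$ slabs over the faces and a remainder of volume $O(\theta^2h^2)$. Let $\Psi_N(\theta)$ be $h^{-s-1}$ times the integral of $e$ over the slabs. Then $|\Psi_N(\theta)|\lesssim(1+\theta)^{s+1/2}$. The uniformity and continuity in Proposition 3.8 give

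$$g_N(\theta)=g_N(0)+\frac{B_{\lambda_*}(f)}{\Gamma(s+2)}\theta^{s+1}+\Psi_N(\theta)+o(1).\tag{15}$$

We show that the $\Psi_N$ form a normal family in the sector $\mathcal S=\{|\arg\theta|<\pi/4\}$. We have $e=K_\lambda*\gamma$ with $\gamma$ supported in $\Omega$. In the coordinates of a face, put $\mu=(\lambda^2+|\xi'|^2)^{1/2}$ and

$$\hat q=(\mu+i\xi_1)^s\hat e=(\mu-i\xi_1)^{-s}\hat\gamma.$$

The first expression gives $\|q\|_{L^2}=\|e\|_\lambda\lesssim h^{1/2}$. The second shows that $q$ is supported in $t\le0$. After Fourier transformation in $x'$ only, for $t>0$,

$$e(t,\xi')=\int_{-\infty}^0k_\mu(t-r)\,q(r,\xi')\,dr,\qquad k_\mu(t)=\frac{t^{s-1}e^{-\mu t}}{\Gamma(s)}.$$

On the right half-plane, $k_\mu$ is holomorphic and $O(|t|^{s-1})$ uniformly in $\mu$. With $M=\lceil s\rceil+1$, Cauchy's estimates give $|k_\mu^{(M)}(t)|\lesssim|t|^{s-1-M}$ on $\mathcal S$. Hence $t\mapsto e(t,\cdot)\in L^2(\mathbb R^{d-1})$ extends holomorphically to $\mathcal S$, and by Cauchy–Schwarz

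$$\|\partial_t^Me(t,\cdot)\|_{L^2}\lesssim h^{1/2}|t|^{s-1/2-M}.$$

Integrating over each face and rescaling, we find that $\Psi_N$ is holomorphic on $\mathcal S$, with $|\Psi_N^{(M+1)}(\theta)|\lesssim|\theta|^{s-1/2-M}$. As the $\Psi_N$ are bounded on $[1,2]$, they are locally bounded on $\mathcal S$.

By Montel's theorem, pass to a subsequence along which $\Psi_N\to\Psi$ and $g_N(0)\to g_0\in[-\infty,\infty]$. If $g_0$ is infinite, (15) finishes the proof. Otherwise the limit of (15) is analytic on $(0,\infty)$. It is not identically zero, because $B_{\lambda_*}(f)\ne0$ and $\Psi(\theta)=O(\theta^{s+1/2})$ as $\theta\to\infty$. It therefore has at most countably many zeros. □

### 3.7. Interpretation of the results

**The role of the dimension.** The fitted standard deviation $h^{s+d/2}$ is what $h^{-d}$ independent cell errors of size $h^{s+d}$ would produce. For a smooth integrand, errors of that size occur in about $h^{-(d-1)}$ boundary cells. Proposition 3.9 shows that these errors add up. Their sum dominates exactly when $d-1>d/2$. For $d=2$ the standard score has a finite limit.

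**Pointwise checks give no warning.** In the setting of Theorem 3.11, (1) and Lemma 3.2 give $\|f-I_\lambda f\|_{L^2(\Omega)}\lesssim h^{s+1/2}$. At points at distance at least $h/4$ from the grid, testing with a bump function shows that the posterior standard deviation is at least a multiple of $\sigma_{\rm ML}h^\nu\asymp h^s$. The model that is overconfident about the integral is thus conservative, in mean square, about the function values.

**Restoring coverage.** In the same setting, and when $B_{\lambda_*}(f)\ne0$, the interval must be widened by a factor of order $N^{1/2-1/d}$. Any factor of larger order suffices. Marginalising $\sigma$ under the prior $d\sigma/\sigma$ does not help, since it only replaces normal quantiles by Student quantiles with $N$ degrees of freedom.

## 4. EXAMPLE

The same exponent can be checked by hand for a related model. Take the product Ornstein–Uhlenbeck kernel $\sigma^2\prod_ie^{-\lambda|x_i-y_i|}$ with fixed $\lambda$, the grid $X_n$, and $f\equiv1$. Put

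$$T=\frac{\tanh(\lambda h/2)}{\lambda h/2},\qquad A=\frac{2(\lambda-1+e^{-\lambda})}{\lambda^2}.$$

The Markov property in each coordinate gives

$$\text{error}=1-T^d,\qquad\sigma^2_{\rm ML}=\frac{(1+\lambda T/2)^d}N,\qquad V(\Omega)=A^d-\Big(A-\frac{2(1-T)}\lambda\Big)^d.$$

Since $1-T\sim\lambda^2h^2/12$, the standard score is asymptotic to a positive multiple of $N^{1/2-1/d}$. For $\lambda=1$, $d=6$ and six points per axis, the error is about $0.020$ and the posterior standard deviation about $0.0014$. The true integral lies roughly fourteen standard deviations from the posterior mean.

## 5. CONCLUSIONS AND DISCUSSION

The collapse of the fitted variance found in [11] has a concrete consequence for integration. On equispaced grids in three or more dimensions, Matérn credible intervals with $\nu\ge1/2$ eventually miss the integral of a generic smooth function. Fitting the scale parameter changes the constant in the standard score but not its rate of divergence. No amount of additional smoothness in the integrand removes the effect.

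Our results concern cubes, Lebesgue measure and a fixed smoothness parameter. The exact limit is proved only for grids. Theorem 3.12 does not decide any single value of $\theta$, so it leaves open the case of independent uniform points with integration over $\Omega$ itself. It would also be useful to know whether a design graded towards the boundary, or a prior with a separate boundary magnitude, gives valid intervals without an inflation factor.
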